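# The complexity of cutting plane methods for variational inequalities with a one-parameter family of linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the iterations of cutting plane methods for a variational inequality on a compact convex subset of $R^n$ restricted by linear inequalities whose coefficients are polynomials of degree $d$ in $t\in[0,1]$. Adding the most violated inequality can take $\delta^{-1/2}$ iterations to reach tolerance $\delta$, even for linear programs with $n$ and $d$ polylogarithmic in $1/\delta$. Up to logarithmic factors, this is no better than a uniform grid. In contrast, cutting in all violated intervals, while keeping a small distance from earlier cuts, takes $O(nd^2\log(M/\delta))$ iterations, where $M$ bounds the second derivative of the constraint in $t$. This holds for continuous pseudomonotone-plus mappings when least-norm solutions of the subproblems are used, and for continuous monotone mappings when regularized subproblems are solved inexactly. No nondegeneracy is assumed. For smooth convex programs with analytic constraint data and a strictly feasible point, adding all violated local maximizers makes the optimal values converge linearly. The polynomial bound extends to piecewise polynomial data on an interval, but not to such data on a rectangle.

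**Keywords** Variational inequality problem · Semi-infinite programming · Cutting plane method · Iteration complexity

## 1 Introduction

Given a convex set $Y\subset R^n$ and a mapping $F:Y\to R^n$, the variational inequality problem VI$(Y,F)$ asks for a point $x^*\in Y$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\text{for all } y\in Y. \tag{1.1}$$

Fang, Wu and Birbil [7] studied this problem on domains described by a one-parameter family of linear inequalities. We take $T=[0,1]$ and

$$X=\{x\in C\mid \omega(x,t)\le 0\text{ for all }t\in T\},\qquad \omega(x,t)=\langle u(t),x\rangle-\lambda(t), \tag{1.2}$$

where the compact convex set $C$ collects the constraints that are handled explicitly. As in [7], the problem is denoted by LSIVI$(X,F)$. A constant $F$ gives a linear semi-infinite program.

The classical cutting plane approach [2, 4, 11, 12] solves the problem with finitely many of the inequalities, adds violated ones, and repeats. In [7], a version that adds one inequality at a time is shown to terminate. On test problems with polynomial data it needs only a few cuts to match a grid of a hundred subintervals. The authors also remark that the method runs in polynomial time for pseudo-co-coercive Lipschitz mappings, because each subproblem can be treated by the method of [10]. However, the number of subproblems is not estimated. For smooth data a bound polynomial in $1/\delta$ is easy, where $\delta$ is the tolerance, but a uniform grid achieves that too. The question is whether the number of subproblems is polynomial in the dimension, the degree and $\log(1/\delta)$.

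To our knowledge, this has not been decided even for linear programs. Oustry and Cerulli [15] prove an $O(1/k)$ rate for strongly convex objectives. The closest work is that of Flinth, de Gournay and Weiss [8], who add all violated local maximizers for problems dual to total variation minimization. They prove eventual linear convergence under nondegeneracy conditions at the solution; see also [17]. Kelley's method has a well-known exponential example [14, Sect. 3.3], but its index set has growing dimension. Polynomial algorithms of other kinds are known, based on semidefinite programming [16] or on the ellipsoid method [1]. They say nothing about the classical iteration.

In this paper we show that the answer depends on which violated inequalities are added.

- Adding a most violated inequality takes exponentially many iterations in the worst case, already for one polynomial constraint and a linear objective. The count matches the size of a uniform grid up to logarithmic factors (Theorem 1).
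- Cutting in all violated intervals, at a small guard distance from earlier cuts, takes $O(nd^2\log(M/\delta))$ iterations for data of degree $d$. Here $M$ bounds $|\partial_t^2\omega|$. The bound holds for pseudomonotone-plus mappings with least-norm subproblem solutions, and for monotone mappings with regularized inexact subproblems (Theorem 2 and Corollary 1). It involves no constant of $F$ and needs no constraint qualification. In the pseudomonotone-plus case, one randomly chosen interval per iteration also gives a polynomial bound (Theorem 3).
- For smooth convex programs with analytic $u,\lambda$ and a strictly feasible point, adding all violated local maximizers makes the optimal values converge linearly, with no nondegeneracy condition (Theorem 4).

The upper bounds use an observation that underlies Clarkson's algorithm [5] and the theory of violator spaces [9]: a relaxed solution that is not yet correct violates one of a few fixed constraints. We combine it with the fact that, on a line, a cut in the same violated interval moves a definite fraction of the way toward that constraint. The lower bounds use binary counters, in the spirit of Klee and Minty [13]. We count subproblems and cuts throughout, not bit operations.

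Section 2 contains the preliminaries. The deepest cut approach is analyzed in Sect. 3 and the multiple cut approach in Sect. 4. The examples of Sect. 5 show that the main upper bound is tight for quadratic pieces and fails for a two-dimensional index set. Section 6 concludes.

## 2 Preliminaries

The following assumption is in force except in Theorem 5.

**Assumption 1** The set $X$ is nonempty and $F$ is continuous on $C$. The functions $u\not\equiv0$ and $\lambda$ are continuous on $T$. A finite set $T_1\supset\{0,1\}$ divides $T$ into $q$ closed pieces, on each of which $u$ and $\lambda$ are real analytic.

We say that the data have *degree* $d\ge2$ if they are polynomials of degree at most $d$ on each piece. Several one-parameter constraints can be put in this form by joining them with linear pieces.

Let $M>0$ bound $|\partial_t^2\omega(x,t)|$ for $x\in C$ on all pieces. Let $U=\max_t\|u(t)\|$, and let $D>0$ bound the diameter of $C$. Let $r\le n$ be the dimension of the span of $u(T)$.

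**Definition 1** The mapping $F$ is

- *monotone* if $(F(x)-F(y))^T(x-y)\ge0$ on $C$, and *strongly monotone* with modulus $\beta>0$ if this quantity is at least $\beta\|x-y\|^2$;
- *pseudomonotone* if $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$;
- *pseudomonotone-plus* if it is pseudomonotone and $F(x)^T(y-x)=F(y)^T(y-x)=0$ implies $F(x)=F(y)$.

The last class contains the gradients of smooth convex functions, the strongly monotone mappings, and the pseudo-co-coercive mappings of [7].

**Definition 2** A point $x\in Y$ is a *$\Delta$-solution* of VI$(Y,F)$ if $F(x)^T(y-x)\ge-\Delta$ for all $y\in Y$. A point $x\in C$ is a *$\delta$-approximate solution* of LSIVI$(X,F)$ if $\omega(x,\cdot)\le\delta$ on $T$ and $F(x)^T(y-x)\ge-\delta$ for all $y\in X$.

For finite $S\subset T$, put
$$X(S)=\{x\in C\mid\omega(x,t)\le0\text{ for all }t\in S\},$$
and let $\mathrm{Sol}(S)$ be the solution set of VI$(X(S),F)$. This set is nonempty and compact. For pseudomonotone $F$ it is convex [6], and hence has a unique point $x(S)$ of least Euclidean norm.

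The next lemma is the usual Helly reduction of semi-infinite programming; compare [3].

**Lemma 1** *If a convex set $K\subset C$ is disjoint from $X(S)$, then it is disjoint from $X(B)$ for some $B\subset S$ with $|B|\le r$.*

*Proof* Let $P$ be the orthogonal projection onto the span $E$ of $u(T)$. The set $PK$ and the sets $\{z\in E\mid\langle u(t),z\rangle\le\lambda(t)\}$, $t\in S$, have no common point. By Helly's theorem, some $r+1$ or fewer of them have none. All except $PK$ contain $PX\neq\emptyset$, so $PK$ is among these. □

Let $S\supset T_1$ be finite and $x\in X(S)$. A *gap* of $S$ is an open interval $(a,b)$ between consecutive points of $S$. For $t\in(a,b)$, the interpolation error formula gives

$$\omega(x,t)\le \tfrac M2(t-a)(b-t). \tag{2.1}$$

If $t$ is also a local maximizer of $\omega(x,\cdot)$, Taylor's formula gives

$$\omega(x,t)\le \tfrac M2\operatorname{dist}(t,S)^2. \tag{2.2}$$

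A *violated interval* of $x$ is a component $(a',b')$ of $\{t\mid\omega(x,t)>0\}$. It lies in a gap, and $\omega(x,\cdot)$ vanishes at both of its ends.

**Lemma 2** *There are constants $\theta\in(0,1/2]$ and $\nu\ge1$, depending only on $u,\lambda,T_1$, with the following property. Every $x\in X(T_1)$ has at most $\nu$ violated intervals, and every maximizer $\hat t$ of $\omega(x,\cdot)$ over a violated interval $(a',b')$ satisfies*

$$\min\{\hat t-a',\,b'-\hat t\}\ge\theta(b'-a'). \tag{2.3}$$

*For data of degree $d$, one may take $\theta=1/d^2$ and $\nu=qd/2$.*

*Proof* Suppose first that the data have degree $d$, and put $v=\omega(x,\hat t)$. Markov's inequality states that $\max_I|P'|\le 2d^2|I|^{-1}\max_I|P|$ for a polynomial $P$ of degree at most $d$ on an interval $I$. Applied to $\omega(x,\cdot)-v/2$, it gives $|\partial_t\omega|\le d^2v/(b'-a')$ on $[a',b']$. This proves (2.3). A nonconstant polynomial of degree at most $d$ has at most $d/2$ local maximizers, which gives $\nu$.

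For analytic data, fix a piece. Let $V$ be the span of $\lambda$ and the components of $u$ on it, with any norm. A nonzero $f\in V$ has a nonzero derivative of some order at each point. By compactness there are $p\ge1$ and $c_1,c_2>0$ such that, for $\|f\|=1$ and all $t$,
$$\max_{0\le j\le p}|f^{(j)}(t)|\ge c_1,\qquad \max_{0\le j\le p+1}|f^{(j)}(t)|\le c_2 .$$
On an interval shorter than $c_1/c_2$, some $f^{(j)}$ with $j\le p$ has no zero. By Rolle's theorem $f$ has at most $p$ zeros there. This gives $\nu$.

On an interval $I$ of length $g$, let $P$ be the Taylor polynomial of $f$ of degree $p$ at an endpoint. After rescaling $I$, equivalence of norms gives $\max_I|P|\ge c_3g^p$ with a uniform $c_3>0$. Also $|f-P|\le c_2g^{p+1}$ and $|f'-P'|\le c_2g^p$. For $g\le g_0=\min\{1,c_3/(2c_2)\}$, Markov's inequality therefore yields
$$g\max_I|f'|\le(4p^2+1)\max_I|f|.$$
A longer interval is a union of intervals of length $g_0$, so the same inequality holds for it with the constant $(4p^2+1)/g_0$. Now (2.3) follows as before. □

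Our examples are built from the tangents of a parabola,

$$\ell(s,y)=2sy-s^2,\qquad\text{for which}\qquad \max_{s\in S}\ell(s,y)=y^2-\operatorname{dist}(y,S)^2. \tag{2.4}$$

## 3 Deepest cut approach for LSIVI(X, F)

The method of [7] may add any inequality violated by more than $\delta$. The customary choice is a most violated one.

**Algorithm 1**

Step 0. Choose $\delta>0$ and $\Delta\in[0,\delta]$. Set $k=1$.

Step 1. Find a $\Delta$-solution $x^k$ of VI$(X(T_k),F)$.

Step 2. Find a maximizer $t_k$ of $\omega(x^k,\cdot)$ over $T$. If $\omega(x^k,t_k)\le\delta$, stop.

Step 3. Set $T_{k+1}=T_k\cup\{t_k\}$, increase $k$ by one, and go to step 1.

Since $X\subset X(T_k)$, the output is a $\delta$-approximate solution. By (2.2), each new point is more than $\sqrt{2\delta/M}$ away from all earlier ones. This gives the following bound.

**Proposition 1** *Algorithm 1 makes at most $\sqrt{M/(2\delta)}$ cuts.*

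By (2.1), a single subproblem on $T_1$ together with a uniform grid of about $\sqrt{M/(8\delta)}$ points gives the same guarantee. The next theorem shows that the deepest cut can be as slow as this comparison allows, up to logarithmic factors.

**Theorem 1** *For every $m\ge1$ there is a domain (1.2) in $R^{2m}$, together with a vector $c$ and a number $\varepsilon_0=2^{-O(m^2)}$, with the following properties.*

(i) *$C$ is a polytope given by $6m$ inequalities, $T_1=\{0,1\}$, and $u,\lambda$ are polynomials of degree $O(m^4)$. All coefficients are rational numbers with $m^{O(1)}$ bits.*

(ii) *$M=m^{O(1)}$, and $\omega(\hat x,\cdot)\le-1$ for some $\hat x\in C$.*

(iii) *Let $F(x)=c+\gamma x$ with $0\le\gamma\le\varepsilon_0$, let $\Delta\le\varepsilon_0$, and let $\delta=2\cdot4^{-m}$. Every run of Algorithm 1 makes exactly $2^{m+1}-2>\delta^{-1/2}$ cuts. Every iterate before the last is at distance at least $1/2$ from $X$.*

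For $\gamma=0$ the problem is a linear program. For $\gamma>0$ it is a Euclidean projection onto $X$.

We first describe the counter that the algorithm will follow. Put $\sigma_i=2^{1-i}$ for $i=1,\dots,m$. The indices $j=2i-1$ and $j=2i$ form *level* $i$. Throughout this section, $i$ denotes the level of $j$ when both appear in a formula.

The counter keeps finite sets $S_j^\circ$, initially $\{-\sigma_i\}$. They determine numbers $y_0^\circ=0$ and

$$d_j=\operatorname{dist}(y_{i-1}^\circ,S_j^\circ),\qquad z_j^\circ=(y_{i-1}^\circ)^2-d_j^2,\qquad y_i^\circ=y_{i-1}^\circ+\frac{z_{2i}^\circ-z_{2i-1}^\circ}{2\sigma_i}. \tag{3.1}$$

One step takes the largest $j$ with $d_j>0$ and adds $y_{i-1}^\circ$ to $S_j^\circ$. The counter stops when all $d_j$ vanish.

**Lemma 3** *The counter makes $2^{m+1}-2$ steps. At all times $d_j\in\{0,\sigma_i\}$ and $y_i^\circ\in[0,1)$. Moreover, $d_1=1$ until the last step is made.*

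*Proof* For a nonnegative multiple $a$ of $\sigma_i$, call level $i$ *ready for $a$* if both of its sets consist of the multiples of $\sigma_i$ in $[-\sigma_i,a)$.

We prove the following claim by downward induction on $i$. Suppose that $y_{i-1}^\circ=a$ and that levels $i,\dots,m$ are ready for $a$. Then the next $2(2^{m-i+1}-1)$ steps occur on these levels. During these steps, the distances on each level $l\ge i$ lie in $\{0,\sigma_l\}$, and $y_l^\circ\in[a,a+\sigma_i)$. Afterwards these levels are ready for $a+\sigma_i$ and their distances vanish.

The claim is empty for $i=m+1$. For $i\le m$, we start with $d_{2i-1}=d_{2i}=\sigma_i$, so $y_i^\circ=a$. By the claim for $i+1$, the deeper levels run until they are ready for $a+\sigma_i/2$.

The next step adds $a$ to $S_{2i}^\circ$, which changes $y_i^\circ$ to $a+\sigma_i/2$. The deeper levels run again and become ready for $a+\sigma_i$.

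The next step adds $a$ to $S_{2i-1}^\circ$, and $y_i^\circ$ returns to $a$. All sets on levels $i,\dots,m$ now contain $a$, so their distances vanish. This proves the claim. The lemma is the case $i=1$, $a=0$. □

*Proof of Theorem 1* We construct the problem and then show that Algorithm 1 follows the counter.

*The domain.* Let $x=(y_1,\dots,y_m,h_1,\dots,h_m)$ and $y_0=0$. Define
$$z_{2i-1}=h_i,\qquad z_{2i}=h_i+2\sigma_i(y_i-y_{i-1}).$$
The vector $z$ determines $x$ through

$$y_i=y_{i-1}+\frac{z_{2i}-z_{2i-1}}{2\sigma_i},\qquad\text{where }\frac1{2\sigma_i}\le2^{m-2}. \tag{3.2}$$

Let $C$ be given by
$$|y_i|\le2,\qquad -2\le h_i\le2\cdot4^{m-i},\qquad z_j\ge\ell(-\sigma_i,y_{i-1}).$$
Put $\kappa_j=j\,4^{i-m}$, so that $\kappa_j\sigma_i^2=2j\delta$ and $\kappa_j\le 2m$. Define
$$G_j(x,s)=\kappa_j\big(\ell(s,y_{i-1})-z_j\big).$$
On $C$ we have $z_j\ge-5$. Hence $G_j(x,s)\le0$ whenever $x\in C$ and $|s|\ge5$.

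We use the constants
$$K=2^{m+4},\qquad w_i=(41K)^{1-i},\qquad \rho_i=\frac{K^{i-m}\delta}{64m},\qquad \varepsilon=\frac{w_m\rho_0^2}{35}=2^{-O(m^2)},$$
and define $c$ by $c^Tx=\sum_iw_i(z_{2i-1}+z_{2i})$.

Partition $T$ into consecutive intervals $I_1,\dots,I_{2m}$ of equal length. Put $s_j(t)=40mt-20j+10$ and $W_j=\{t\mid|s_j(t)|\le5\}$. The window $W_j$ is the middle half of $I_j$. For an integer $p$, define

$$\varphi_j(t)=\sum_{l:\ l/p\in I_j}\binom pl t^l(1-t)^{p-l},\qquad \omega(x,t)=\sum_{j=1}^{2m}\varphi_j(t)\,G_j(x,s_j(t)). \tag{3.3}$$

Then $\omega$ is affine in $x$ and has degree at most $p+2$ in $t$. The $\varphi_j$ are nonnegative and sum to one. Thus $\omega(x,t)\le0$ whenever $x\in C$ and $t$ lies outside all windows.

We have $|G_j(x,s_j(t))|\le4000m^3$ on $C\times T$. Hoeffding's inequality for the binomial distribution gives $1-\varphi_j\le2e^{-p/(32m^2)}$ on $W_j$. We can therefore choose $p=O(m^4)$ so that

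$$|\omega(x,t)-G_j(x,s_j(t))|\le\kappa_j\varepsilon\quad\text{for }x\in C,\ t\in W_j. \tag{3.4}$$

This proves (i). Two applications of Markov's inequality give $M=m^{O(1)}$. At the point $\hat x$ with $y=0$ and $h_i=4^{m-i}$, every $G_j$ is at most $-1$. This proves (ii).

Since $C$ lies in a ball of radius $2^{O(m)}$, we can choose $\varepsilon_0=2^{-O(m^2)}$ so that the conditions of (iii) imply

$$c^Tx^k\le c^Tx+\varepsilon\quad\text{for all }x\in X(T_k). \tag{3.5}$$

*The induction.* We claim that the cuts correspond, in order, to the steps of the counter. More precisely, when the counter adds $s^\circ$ to $S_j^\circ$, the algorithm adds a point $t\in W_j$ with $|s_j(t)-s^\circ|\le2\rho_{i-1}$. Assume this for the first $k-1$ cuts, and let (3.1) refer to the counter after $k-1$ steps.

Let $S_j$ consist of $-\sigma_i$ and the numbers $s_j(t)$ with $t\in T_k\cap W_j$. Define
$$L_j(y)=\max_{s\in S_j}\ell(s,y),\qquad e_j(x)=z_j-L_j(y_{i-1}).$$
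Each $L_j$ has Lipschitz constant at most $10$.

Suppose that $x\in R^{2m}$ satisfies $|e_j(x)|\le\rho_0$ for all $j$. Then

$$|z_j-z_j^\circ|\le27\rho_{i-1},\qquad |y_i-y_i^\circ|\le\rho_i. \tag{3.6}$$

To see this, note that corresponding points $s,s^\circ$ satisfy $|\ell(s,y_{i-1}^\circ)-\ell(s^\circ,y_{i-1}^\circ)|\le8|s-s^\circ|$. By (2.4) and induction on $i$,
$$|z_j-z_j^\circ|\le\rho_0+10\rho_{i-1}+16\rho_{i-1}\le 27\rho_{i-1}.$$
Then (3.2) gives $|y_i-y_i^\circ|\le(1+54\cdot2^{m-2})\rho_{i-1}\le\rho_i$.

*The iterate satisfies (3.6).* Define $\bar x$ recursively by $e_j(\bar x)=\varepsilon$ for all $j$. By (3.6) and $-\sigma_i\in S_j$, it belongs to $C$. By (3.4), it belongs to $X(T_k)$.

Write $x=x^k$ and $\xi_i=|e_{2i-1}(x)-\varepsilon|+|e_{2i}(x)-\varepsilon|$. From (3.2) we get $|y_i-\bar y_i|\le K(|y_{i-1}-\bar y_{i-1}|+\xi_i)$, and hence
$$|y_{i-1}-\bar y_{i-1}|\le\sum_{l<i}K^{i-l}\xi_l .$$
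Feasibility and (3.4) give $e_j(x)\ge-\varepsilon$, so $e_j(x)-\varepsilon\ge|e_j(x)-\varepsilon|-4\varepsilon$. With (3.5) we obtain
$$\varepsilon\ \ge\ c^T(x-\bar x)\ \ge\ \sum_iw_i\Big(\xi_i-8\varepsilon-20\sum_{l<i}K^{i-l}\xi_l\Big)\ \ge\ \frac12\sum_iw_i\xi_i-16\varepsilon .$$
The last step uses $\sum_{i>l}w_iK^{i-l}\le w_l/40$ and $\sum_iw_i\le2$. It follows that $|e_j(x^k)|\le35\varepsilon/w_m\le\rho_0$. Thus (3.6) holds for $x^k$.

*The next cut.* We have

$$G_j(x^k,s)=\kappa_j(y_{i-1}^2-z_j)-\kappa_j(s-y_{i-1})^2. \tag{3.7}$$

By (3.4) and (3.6),
$$\Big|\max_{t\in W_j}\omega(x^k,t)-\kappa_jd_j^2\Big|\le\kappa_j(3\rho_m+27\rho_m+\varepsilon)\le62m\rho_m<\delta .$$
By Lemma 3, $\kappa_jd_j^2$ is either $0$ or $2j\delta$. Hence the algorithm stops if and only if the counter has stopped. Otherwise $t_k\in W_j$ for the largest $j$ with $d_j>0$.

In that case, (3.4) and (3.7) give $|s_j(t_k)-y_{i-1}|\le\sqrt{2\varepsilon}\le\rho_0$. Therefore $|s_j(t_k)-y_{i-1}^\circ|\le2\rho_{i-1}$, and the induction is complete.

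Lemma 3 now gives the number of cuts. Before the last iterate we have $z_1^\circ=-1$, so $h_1\le-1+27\rho_0$. Every point of $X$ has $h_1\ge-\varepsilon$ by (3.4). This proves the statement about distances. □

## 4 Multiple cut approach for LSIVI(X, F)

In the preceding example, the first window is violated throughout the run but is not cut until the end. We now cut in all violated intervals, including those with a small violation.

Fix a guard distance $\eta\ge0$. Let $I$ be a violated interval of $x^k$, lying in the gap $(a,b)$ of $T_k$. Let $\hat t$ maximize $\omega(x^k,\cdot)$ over $I$. If $I$ meets $[a+\eta,b-\eta]$, its *candidate* is the point of $[a+\eta,b-\eta]$ nearest to $\hat t$. Otherwise $I$ has no candidate.

The candidate lies between $\hat t$ and each point of $I\cap[a+\eta,b-\eta]$. In particular, it belongs to $I$.

**Algorithm 2**

Step 0. Choose $\delta\in[0,M]$ and $\Delta\in[0,\delta]$. Set $\eta=\sqrt{\delta/M}$ and $k=1$.

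Step 1. Find a $\Delta$-solution $x^k$ of VI$(X(T_k),F)$.

Step 2. If $\omega(x^k,\cdot)\le\delta$ on $T$, stop.

Step 3. Form $T_{k+1}$ by adding all candidates to $T_k$. Finitely many further points at distance at least $\eta$ from $T_k$ may also be added. Increase $k$ by one and go to step 1.

By (2.2), a maximizer with violation above $\delta$ is its own candidate. The guard thus affects only intervals that already meet the tolerance. For $\delta=0$ there is no guard, and Algorithm 2 includes the classical method that adds all violated local maximizers.

Let $J\subset T$ be a closed interval, possibly a single point. Iteration $k$ *hits* $J$ if it reaches step 3 and some $t\in J$ satisfies
$$\omega(x^k,t)>0\quad\text{and}\quad\operatorname{dist}(t,T_k)\ge\eta .$$
It *serves* $J$ if, in addition, it adds the candidate of the violated interval containing such a $t$. In Algorithm 2 every hit is served.

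If $J$ lies in a gap $(a,b)$ of $T_k$, put
$$\Phi_k(J)=(\min J-a)(b-\max J).$$
Otherwise put $\Phi_k(J)=0$. These numbers are nonincreasing in $k$ and are at most $1/4$.

**Lemma 4** *If iteration $k$ serves $J$, then $\Phi_{k+1}(J)\le(1-\theta)\Phi_k(J)$. If $\delta>0$ and $J$ has length at most $\eta/2$, then $J$ is served at most*

$$H=1+\theta^{-1}\ln(M/\delta) \tag{4.1}$$

*times.*

*Proof* We may assume that $J$ lies in a gap $(a,b)$. Let $t\in J$ be as in the definition, let $(a',b')$ be its violated interval, and let $t'$ be the candidate. If $t'\in J$, then $\Phi_{k+1}(J)=0$.

Otherwise suppose, by symmetry, that $t'<\min J$. Then $\hat t\le t'<t$, and (2.3) gives
$$t'-a\ge(a'-a)+\theta(b'-a')\ge\theta(t-a)\ge\theta(\min J-a).$$
So the first factor of $\Phi_k(J)$ shrinks by at least the factor $1-\theta$.

If $J$ has length at most $\eta/2$, then $\Phi_k(J)\ge\eta^2/4$ at every hit. At the $j$th service we therefore have $\eta^2\le(1-\theta)^{j-1}$, which gives $j\le H$. □

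The next lemma supplies the few points to which Lemma 4 is applied.

**Lemma 5** *Let $F$ be pseudomonotone-plus and let $S\subset T$ be finite. There is $B\subset S$ with $|B|\le2r$ such that, for every $S'\subset S$, the inclusion $x(S')\in X(B)$ implies $x(S')=x(S)$.*

*Proof* Write $x^*=x(S)$. Apply Lemma 1 to $\{x\in C\mid F(x^*)^T(x-x^*)<0\}$. We obtain $B_1\subset S$ with $|B_1|\le r$ and $x^*\in\mathrm{Sol}(B_1)$.

Since $\mathrm{Sol}(B_1)\cap X(S)\subset\mathrm{Sol}(S)$, the convex set
$$K=\{x\in\mathrm{Sol}(B_1)\mid\|x\|<\|x^*\|\}$$
is disjoint from $X(S)$. By Lemma 1 it is disjoint from $X(B_2)$ for some $B_2\subset S$ with $|B_2|\le r$. Put $B=B_1\cup B_2$.

Suppose that $x'=x(S')$ belongs to $X(B)$. Then $F(x^*)^T(x'-x^*)\ge0$. Also $F(x')^T(x^*-x')\ge0$, because $x^*\in X(S')$. By pseudomonotonicity both quantities vanish, and hence $F(x')=F(x^*)$. Consequently,
$$F(x')^T(y-x')=F(x^*)^T(y-x^*)\quad\text{for all }y.$$
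It follows that $x'\in\mathrm{Sol}(B_1)$ and $x^*\in\mathrm{Sol}(S')$. Since $x'\notin K$, we have $\|x'\|\ge\|x^*\|$. The least-norm point of $\mathrm{Sol}(S')$ is unique, so $x'=x^*$. □

**Theorem 2** *Let $0<\delta\le M$, and suppose that one of the following holds:*

(a) *$F$ is pseudomonotone-plus and $x^k=x(T_k)$ for every $k$;*

(b) *$F$ is strongly monotone with modulus $\beta$, and $\Delta\le\beta\delta^2/U^2$.*

*Then Algorithm 2 returns a $\delta$-approximate solution after at most $2rH$ executions of step 3. For data of degree $d$, this number is at most*

$$2n\big(1+d^2\ln(M/\delta)\big), \tag{4.2}$$

*and each iteration has at most $qd/2$ candidates.*

*Proof* Suppose that iterations $1,\dots,N$ all reach step 3, and put $S=T_{N+1}$. We claim that there is $B\subset S$ with $|B|\le2r$ and

$$x^k\notin X(B)\quad\text{for }k=1,\dots,N. \tag{4.3}$$

In case (a), each $x^k$ violates an inequality added at iteration $k$, so $x^k\ne x(S)$. The claim follows from Lemma 5.

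In case (b), let $x^*$ solve VI$(X(S),F)$. By Lemma 1, $x^*\in\mathrm{Sol}(B)$ for some $B\subset S$ with $|B|\le r$. If $x^k\in X(B)$, then
$$\beta\|x^k-x^*\|^2\le F(x^k)^T(x^k-x^*)-F(x^*)^T(x^k-x^*)\le\Delta .$$
It follows that $\omega(x^k,t)\le U\|x^k-x^*\|\le\delta$ for all $t\in S$. But iteration $k$ added a point with violation above $\delta$. This contradiction proves (4.3).

Now let $t\in B$ be violated by $x^k$. Then $t\notin T_k$, so $t$ was added at some iteration $j\ge k$. Hence
$$\operatorname{dist}(t,T_k)\ge\operatorname{dist}(t,T_j)\ge\eta .$$
Thus each of the $N$ iterations hits, and therefore serves, one of the sets $\{t\}$ with $t\in B$. Lemma 4 gives $N\le2rH$. The remaining statements follow from Lemma 2. □

**Corollary 1** *Let $F$ be monotone, $x^0\in C$ and $0<\delta\le M$. Put $\gamma=\delta/(2D^2)$. Apply Algorithm 2 to $F(x)+\gamma(x-x^0)$ with $\Delta\le\min\{\delta/2,\gamma\delta^2/U^2\}$. It returns a $\delta$-approximate solution of* LSIVI$(X,F)$ *within the bounds of Theorem 2.*

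*Proof* Case (b) applies with $\beta=\gamma$. The output $x$ satisfies $F(x)^T(y-x)\ge-\Delta-\gamma D^2\ge-\delta$ for all $y\in X$. □

Note that the midpoint of a violated interval satisfies (2.3) with $\theta=1/2$. If the candidates built from midpoints are added as well, the same proof gives $2n(1+2\ln(M/\delta))$ iterations for all data satisfying Assumption 1, whatever their degree.

We next show that one cut per iteration suffices if it is chosen at random. The slow convergence in Theorem 1 is therefore caused by always preferring the deepest cut.

**Theorem 3** *In case* (a) *of Theorem 2, change step 3 so that it adds only one candidate, chosen uniformly at random. For $0<\alpha<1$, with probability at least $1-\alpha$ the method stops after at most $2rQ$ cuts, where*
$$Q=\Big\lceil2\nu\Big(H+\ln\frac3{\alpha\eta}\Big)\Big\rceil .$$

*Proof* Cover $T$ by at most $3/\eta$ closed intervals of length at most $\eta/2$, and fix one of them. Let $A_k$ and $A'_k$ count its hits and its services during the first $k$ iterations.

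Given the past, a hit is served with probability at least $1/\nu$. Therefore
$$2^{-A'_k}\Big(1-\frac1{2\nu}\Big)^{-A_k}$$
is a nonnegative supermartingale with initial value one. By Lemma 4, $A'_k\le H$. Hence $A_k$ ever reaches $Q$ with probability at most $2^He^{-Q/(2\nu)}\le\alpha\eta/3$.

So, with probability at least $1-\alpha$, no interval of the cover is hit $Q$ times. On the other hand, the proof of Theorem 2(a) applies to every realization and shows that, for any $N$, each of the first $N$ cutting iterations hits one of at most $2r$ points. Thus $N\le2rQ$. □

We now turn to the classical method, which has no guard.

**Theorem 4** *Suppose that $\omega(\hat x,\cdot)\le-\tau<0$ for some $\hat x\in C$. Let $x^*$ solve* LSIVI$(X,F)$, *and put*
$$\Lambda=\frac{D\|F(x^*)\|}{\tau},\qquad \varepsilon_k=\frac{\Lambda M}8(1-\theta)^{\lceil k/r\rceil-1}.$$
*Run Algorithm 2 with $\delta=\Delta=0$. At every iteration $k$ the following hold.*

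(i) *If $F=\nabla f$ with $f$ convex, then $0\le f(x^*)-f(x^k)\le\varepsilon_k$.*

(ii) *If $F$ is strongly monotone with modulus $\beta$, then $\min_{j\le k}\|x^j-x^*\|^2\le\varepsilon_k/\beta$.*

*Proof* For finite $B\subset T$, put $v_B(x)=\max\{0,\max_{t\in B}\omega(x,t)\}$. We first find $B$ with $|B|\le r$ such that

$$F(x^*)^T(x^*-x)\le\Lambda v_B(x)\quad\text{for all }x\in C. \tag{4.4}$$

For $\varepsilon>0$, the compact convex set $\{x\in C\mid F(x^*)^T(x^*-x)\ge\varepsilon\}$ is disjoint from $X$. By compactness and Lemma 1, it is disjoint from $X(B_\varepsilon)$ for some $B_\varepsilon$ with at most $r$ points.

Given $x\in C$, put $v=v_{B_\varepsilon}(x)$. The point $(\tau x+v\hat x)/(\tau+v)$ lies in $X(B_\varepsilon)$ and is within $Dv/\tau$ of $x$. Hence $F(x^*)^T(x^*-x)\le\varepsilon+\Lambda v$. Extend each $B_\varepsilon$ to an $r$-tuple, and let $\varepsilon\to0$ along a sequence for which these tuples converge. This gives (4.4).

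Next we show that

$$\min_{j\le k}F(x^*)^T(x^*-x^j)\le\varepsilon_k. \tag{4.5}$$

This is clear if $v_B(x^j)=0$ for some $j\le k$. Otherwise, some $t\in B$ attains $v_B(x^j)>0$ for at least $\lceil k/r\rceil$ indices $j\le k$. At the last such index, $\{t\}$ has already been served at least $\lceil k/r\rceil-1$ times. By (2.1) and Lemma 4,
$$v_B(x^j)\le\tfrac M2\Phi_j(\{t\})\le\tfrac M8(1-\theta)^{\lceil k/r\rceil-1}.$$
With (4.4), this proves (4.5).

In case (i), convexity gives $f(x^*)-f(x^j)\le F(x^*)^T(x^*-x^j)$, and the values $f(x^j)$ are nondecreasing and at most $f(x^*)$. In case (ii), $F(x^j)^T(x^j-x^*)\le0$, so $\beta\|x^j-x^*\|^2\le F(x^*)^T(x^*-x^j)$. Both statements now follow from (4.5). □

## 5 Examples

This section marks the limits of Theorem 2. In the first two examples, step 3 adds only the candidates.

*Example 1* For $d=2$, the order $n\log(M/\delta)$ in (4.2) is attained. Take $m$ blocks $(z_i,h_i)\in[0,1]\times[-1,2]$ with constraints $\ell(s,z_i)\le h_i$ for $s\in[0,1]$. Join them with linear pieces, all pieces having equal length. Then $n=2m$ and $M=2(2m-1)^2$.

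Let $\gamma=2^{-L}\le1/m$ with $L\ge2$, and let $\delta=\gamma^2/2$. Let $g$ equal $\gamma$ on $[0,\gamma]$, equal $2$ on $[2\gamma,1]$, and be linear in between. With $z_0=0$ and $w_i=(\gamma^4/16)^i$, define the components of $F$ by
$$F_{z_i}=2w_i\big(\gamma z_i-g(z_{i-1})\big),\qquad F_{h_i}=w_i .$$
The function $g$ has Lipschitz constant at most $2/\gamma$. Young's inequality gives
$$(F(x)-F(x'))^T(x-x')\ge\gamma\sum_iw_i(z_i-z_i')^2.$$
Since $F$ depends only on $z$, it is pseudomonotone-plus.

In each subproblem, block $i$ minimizes $h_i+\gamma z_i^2-2g(z_{i-1})z_i$ subject to its own cuts. While $z_{i-1}\ge2\gamma$, its solution is $z_i=h_i=1$, which violates nothing.

Once $z_{i-1}\le\gamma$, its solution is $(b/2,0)$ as long as its smallest positive cut $b$ is at least $\gamma$. The largest violation is then $b^2/4$, at $s=b/2$. Hence $z_i$ takes the values $1/2,1/4,\dots,\gamma$ in consecutive iterations, and afterwards stays at most $\gamma$. The blocks run one after another, so at least $m(L-1)=\Omega(n\log(M/\delta))$ iterations are needed.

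*Example 2* Case (a) of Theorem 2 needs some rule for selecting among solutions. Take $F=0$, one block of Example 1, and $\rho=\sqrt{2\delta}$. The points $(z,h)=(k\rho,(k^2-1)\rho^2)$ are admissible iterates as long as $(k+1)\rho\le1$. Each has a single violated interval, with largest violation $2\delta$ at $s=k\rho$. This run has about $(2\delta)^{-1/2}$ iterations.

The last example shows that the dimension of the index set is essential.

**Theorem 5** *For every $m\ge2$ there is a strictly feasible convex quadratic program on a domain of the form (1.2), with $C$ a box in $R^{3m}$ and $T$ a rectangle, that has the following properties. The data are continuous, and are polynomials of degree at most three on each of $m-1$ rectangular pieces. All coefficients are rational with $O(m^2)$ bits. Start from the corners of the pieces, solve each subproblem exactly, and add all violated local maximizers. Then each subproblem has a unique solution, and $2^{m+1}-2$ rounds of cuts are needed to reach a certain tolerance $\delta=2^{-O(m^2)}$.*

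*Proof* Put $\rho_i=10^{-i}$. The variables are $b_i,b_i'\in[0,\rho_i]$ and $h_i\in[-2,2]$. Write $y_0=0$ and $y_i=y_{i-1}+b_i-b_i'$. Then $|y_j-y_i|\le\rho_i/9$ for $j\ge i\ge0$. Define
$$w_1=1,\quad w_{i+1}=w_i\rho_i/28,\qquad \kappa_m=1,\quad\kappa_{i-1}=\kappa_i\rho_i^2/4,\qquad\delta=\kappa_1\rho_1^2/2 .$$
The objective is $\sum_iw_iQ_i$, where
$$Q_i=h_i+(y_i-2y_{i-1})^2+3\rho_i(b_i+b_i').$$

Let $T=[-1,3]\times[1,m]$ and $G_i(s)=\kappa_i(\ell(s,y_i)-h_i)$. At $(s,v)\in T$, let $\omega$ equal $G_i(s)$ when $v=i$ is an integer, and interpolate linearly in $v$. The point with $b=b'=0$ and all $h_i=1$ is strictly feasible.

We show inductively that all cuts have integer $v$. Let $S_i$ be the set of values $s$ cut on the line $v=i$. Initially $S_i=\{-1,3\}$.

*The subproblems.* Fix $y=y_{i-1}$, write $e=b_i-b_i'$, and give $h_i$ its least feasible value. By (2.4), $Q_i$ becomes
$$\psi_i=2y^2+2e^2-\operatorname{dist}(y+e,S_i)^2+3\rho_i(b_i+b_i').$$
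Put $d_i=\operatorname{dist}(y,S_i)$. We distinguish three states of level $i$.

- It is *far* if $d_i\ge3\rho_i$ and, for all $|e|\le\rho_i$, the point of $S_i$ nearest to $y+e$ lies on one fixed side. If this is the left side, then $\partial\psi_i/\partial b_i\le-\rho_i$ and $\partial\psi_i/\partial b_i'\ge\rho_i$. The minimizer then has $y_i=y+\rho_i$. For the right side it has $y_i=y-\rho_i$.
- It is *near* if $d_i=\rho_i$, and *closed* if $d_i=0$. In both states $\psi_i\ge2y^2-d_i^2+\rho_i(b_i+b_i')$, with equality at $b_i=b_i'=0$. The minimizer has $y_i=y$.

Let $x^\circ$ be obtained by minimizing $Q_1,\dots,Q_m$ in turn, and suppose that each level is in one of these states. For a point $x$ feasible for the subproblem, let $\xi_i$ be the $\ell_1$-distance of $(b_i,b_i')$ from its value at $x^\circ$. The function $\psi_i$ has Lipschitz constant at most $7$ in $y$. Therefore
$$Q_i(x)-Q_i(x^\circ)\ge\rho_i\xi_i-7\sum_{l<i}\xi_l .$$
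Since $7\sum_{i>l}w_i\le w_l\rho_l/2$, a minimizer has $\xi=0$, and then its $h_i$ take their least values. Thus $x^\circ$ is the unique solution.

*The cuts.* Suppose that levels $1,\dots,i$ are far or near and that the others are closed. At $x^\circ$,
$$G_j(s)=\kappa_j\big(\operatorname{dist}(y_j,S_j)^2-(s-y_j)^2\big).$$
Hence $G_j\le0$ for $j>i$, and $G_j(y_{j-1})\ge\kappa_j\rho_j^2$ for $j\le i$. Also $G_j\le2\kappa_j$ for every $j$. It follows that

$$G_{j+1}(y_j)\ge4\kappa_j>\max_sG_j(s)\quad\text{for }j<i. \tag{5.1}$$

Let $(s,v)$ be a violated local maximizer. If $j\le v<j+1\le i$, then $s$ lies between $y_j$ and $y_{j+1}$. So $G_{j+1}(s)\ge G_{j+1}(y_j)$, and by (5.1) $\omega$ increases strictly with $v$. This is impossible.

If $v>i$, positivity forces $v<i+1$ and $G_i(s)>0\ge G_{i+1}(s)$. Then $\omega$ decreases strictly with $v$, which is also impossible. So $(y_i,i)$ is the only violated local maximizer. Its violation is at least $\kappa_i\rho_i^2>\delta$.

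*The run.* Initially all levels are far. If the level $i$ just cut was near, it becomes closed and no $y_j$ moves. If it was far, it becomes near and $y_i$ moves to $y=y_{i-1}$. We claim that in this second case all deeper levels become far.

Record the states of the levels that are not closed as a word. As long as the claim has held, these words traverse the binary tree of depth $m$ in postorder, with "far" before "near".

Fix $j>i$. The points added to $S_j$ during the far period of level $i$ that has just ended form a nonempty set. They lie within $\rho_i/9$ of the former value of $y_i$, which is $y+\rho_i$ or $y-\rho_i$.

Any point added to $S_j$ earlier belongs to a word that first differs from the present one at a level $l<i$. That level was far then and is near now, with the same $y_{l-1}$. The point is therefore at distance at least $7\rho_l/9>7\rho_i$ from $y$. The initial points $-1$ and $3$ are also more than $7\rho_i$ from $y$.

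Consequently, throughout $[y-\rho_i/9,\,y+\rho_i/9]$ the nearest point of $S_j$ lies on one fixed side, at distance at least $7\rho_i/9\ge3\rho_j$. This interval contains all points $y_{j-1}+e$ with $|e|\le\rho_j$. So level $j$ is far, as claimed.

The run thus visits all $2^{m+1}-2$ nonempty words of length at most $m$, one per round. □

## 6 Conclusion

For polynomial constraint data on an interval, the complexity of the classical cutting plane approach depends on the choice of cuts. The deepest cut can be exponentially slow, and in the worst case it saves only logarithmic factors over a uniform grid. Cutting in all violated intervals, with a small guard distance, needs a number of subproblems polynomial in the dimension, the degree and $\log(M/\delta)$. This holds for pseudomonotone-plus mappings with least-norm solutions, and for monotone mappings after regularization. For piecewise polynomial data on a two-dimensional index set, even adding all violated local maximizers can be exponentially slow. We do not know whether the factor $d^2$ in (4.2) is needed when only maximizers are used.
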